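# A Sharp Bicriteria Tradeoff for the Node-Cost Budget Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the node-cost budget problem, each vertex of an undirected $n$-vertex graph has a cost and a profit, and one seeks a most profitable connected set that contains a given root and fits in a given budget. Rabani and Scalosub obtained an $\Omega(\varepsilon/\log n)$ fraction of the optimal profit with $1+\varepsilon$ times the budget. We give a randomized polynomial-time algorithm that, for any $\alpha\ge1$, spends at most $\alpha$ times the budget and obtains a $(1-o(1))\min\{1,\alpha/\ln\ln n\}$ fraction of the optimal profit. In particular, it is a $(1+o(1))\ln\ln n$-approximation with no budget violation. Unless NP has randomized quasi-polynomial time algorithms, this tradeoff is optimal up to the $o(1)$ term.

## 1 Introduction

An instance of the *Node-Cost Budget Problem* (BP) consists of an undirected graph $G=(V,E)$ on $n$ vertices, nonnegative rational costs $c$ and profits $\pi$ on $V$, a root $r$, and a budget $B\ge c(r)$. A solution is a connected set $T\subseteq V$ containing $r$. We write OPT for the largest profit of a solution of cost at most $B$. For $\alpha,\beta\ge1$, a solution is *$(\alpha,\beta)$-approximate* if $c(T)\le\alpha B$ and $\pi(T)\ge \mathrm{OPT}/\beta$. The unrooted version reduces to this one by trying every root. The problem is also called budgeted node-weighted Steiner tree, or maximum covering tree.

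### 1.1 Our Results

For every rational $\alpha\ge1$, we find in randomized polynomial time, with high probability, an
$$\Big(\alpha,\ (1+o(1))\max\Big\{1,\frac{\ln\ln n}{\alpha}\Big\}\Big)\text{-approximate}$$
solution (Theorem 2). The $o(1)$ term is $O((\ln\ln n)^{-1/10})$, uniformly in $\alpha$. At $\alpha=1$ the budget is respected and the ratio is $(1+o(1))\ln\ln n$. At $\alpha=\ln\ln n$ we collect almost all of the optimal profit.

We also prove that, for any fixed $\eta>0$, no randomized polynomial-time algorithm achieves $\alpha\beta\le(1-\eta)\ln\ln n$ unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$ (Theorem 3). Under this assumption, the whole tradeoff is therefore determined, including its leading constant. Both results hold for the rooted and the unrooted problem.

### 1.2 Related Work

Guha, Moss, Naor and Schieber [1] introduced BP and gave a $(2,O(\log^2n))$-approximation. Moss and Rabani [2] improved this to $(2,O(\log n))$; a flaw in their prize-collecting subroutine was addressed in [3, 4]. Rabani and Scalosub [5] proved the $(1+\varepsilon,O(\varepsilon^{-1}\log n))$ tradeoff that we improve here. Bateni, Hajiaghayi and Liaghat [4] obtained ratio $O(\log n)$ without violation for the unrooted problem. They also showed that the natural relaxation of the rooted problem loses a factor $\Omega(1/\varepsilon)$ at violation $1+\varepsilon$.

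Algorithms for directed generalizations give ratio $O(\log n/\log\log n)$ in quasi-polynomial time [6], and ratio $O(jn^{1/j})$ in time $n^{O(j)}$ within the exact budget [7]. On the negative side, Kortsarz and Nutov [8] proved an $\Omega(\log\log n)$ lower bound, even with constant violation, assuming NP has no quasi-polynomial algorithms. Theorem 3 is a sharp form of their result.

Several ideas that we use come from elsewhere. Koutsoutis, Lerner, Levin and Yu [9] sample vertices in order to make a node-weighted instance behave like an edge-weighted one. Our choice of leaders resembles clustering in facility location [10]. Lemma 5 uses the sprinkling argument of percolation theory [11]. Trimming trees to fit a budget goes back to [1], and the excess of a walk comes from work on orienteering [12, 13, 14].

## 2 Notation and Preliminaries

Let $d(u,v)$ be the least cost of a $u$–$v$ path, counting $v$ but not $u$, with $d(u,u)=0$. This function satisfies the triangle inequality, and $c(u)+d(u,v)=c(v)+d(v,u)$.

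After subtracting $c(r)$ from $B$, we assume $c(r)=0$. The case $B=0$ is trivial, so let $B>0$. We delete every vertex with $d(r,v)>B$, which ensures $\max_v\pi(v)\le \mathrm{OPT}\le n\max_v\pi(v)$. Throughout,
$$L=\ln\ln n,\qquad \varepsilon=1/\lfloor L^{1/10}\rfloor ,\qquad\text{so that } L\ge\varepsilon^{-10}.$$
All hidden constants are absolute. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved exhaustively.

"With high probability" means with failure probability $2^{-\Omega(n)}$. We use Poisson variables with polynomially bounded means. These can be sampled in polynomial time with exponentially small error, which we absorb in the failure probability.

We need three known results. The first is the arborescence packing theorem of Bang-Jensen, Frank and Jackson, in the weighted polynomial-time form of Post and Swamy, applied to a bidirected graph.

**Fact 1 ([15, 16]).** *Given rational edge capacities $z$, a vertex $v$ and a rational $x>0$, one can compute in polynomial time a distribution on trees $F\ni v$ with the following properties. Each edge $e$ has $x\Pr[e\in F]\le2z(e)$. Each vertex $t\neq v$ has $x\Pr[t\in F]\ge\min\{x,\mathrm{mincut}_z(v,t)\}$.*

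**Fact 2 ([17]).** *If a set of vertices is pairwise $k$-edge-connected in a multigraph with nonnegative edge lengths, one can find in polynomial time a tree containing the set whose length is at most $2/k$ times the total length.*

**Fact 3 ([13, 14]).** *Given nonnegative edge lengths and vertex prizes, two endpoints and a length bound, one can find in polynomial time a walk between the endpoints, within the bound, whose prize is at least a constant fraction of the best possible. Each vertex's prize counts once.*

We also use a standard way of cutting and trimming trees.

**Lemma 1.** *Let $T$ be a tree with root $a$, and let $\sigma>0$. Its vertices can be partitioned into a top part containing $a$ and at most $c(T\setminus\{a\})/\sigma$ other parts. Each part $X$ has an anchor $v\in T$ such that $X\cup\{v\}$ is connected and $c(X\setminus\{v\})\le2\sigma$. The anchor of the top part is $a$.*

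*Proof.* As long as one exists, take a lowest vertex $v$ whose proper descendants cost at least $\sigma$. If the subtree of a child $u$ costs at least $\sigma$, remove it as a part with anchor $u$. Otherwise remove a union of child subtrees of total cost in $[\sigma,2\sigma)$, with anchor $v$. What is left at the end is the top part. □

**Lemma 2.** *Let $b>0$, and let $U\ni r$ be connected, with $d(r,u)\le\varepsilon^2b$ for all $u\in U$. One can find in polynomial time a solution of cost at most $b$ and profit at least $(1-5\varepsilon)\min\{1,b/c(U)\}\,\pi(U)$.*

*Proof.* If $c(U)\le b$, return $U$. Otherwise cut a spanning tree of $U$, rooted at $r$, with $\sigma=\varepsilon b$. This gives at most $2c(U)/(\varepsilon b)$ parts.

Give a part $X$ with anchor $v$ the price $c(X\setminus\{v\})+\varepsilon^2b$. This pays for $X$ and for a path from $r$ to $v$. Each price is at most $3\varepsilon b$, and the prices sum to at most $(1+2\varepsilon)c(U)$. Buy parts in order of decreasing profit per price while the total stays within $b$. Either all parts are bought or at least $(1-3\varepsilon)b$ is spent, and the bound follows. □

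## 3 Finding a Candidate with Nearly Optimal Profit

In this section we find a solution of profit $(1-O(\varepsilon))\mathrm{OPT}$ and cost $(1+O(\varepsilon))LB$. Our relaxation separates the cost of *hubs*, which are vertices that are expensive compared with their distance to the vertices they serve, from costs that behave like edge lengths. Only the former will be multiplied by $L$.

### 3.1 The Relaxation

For $t\ne r$, a *$t$-chain* is a sequence of distinct vertices $r=v_0,v_1,\dots,v_h,t$, with $h\ge0$, such that
$$c(v_1)>\dots>c(v_h)\qquad\text{and}\qquad d(v_i,t)<\varepsilon c(v_i)\quad(1\le i\le h).$$
The $t$-chains are the $r$–$t$ paths of an acyclic digraph. For $v\in V$ and $ab\in E$, define the length $w_v(ab)=c(\{a,b\}\setminus\{v\})$. Let $\partial S$ be the set of edges with exactly one end in $S$.

The program has a variable $x_v\in[0,1]$ and a capacity vector $z_v\in\mathbb R_{\ge0}^E$ for each vertex $v$, with $x_r=1$. For each $t\neq r$ it has an $r$–$t$ flow $g^t$ of value $y_t$ in the digraph of $t$-chains. It maximizes $\pi(r)+\sum_t\pi(t)y_t$ subject to
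$$\begin{aligned}
\textstyle\sum_v c(v)x_v&\le B, &&&(1)\\
\textstyle\sum_v w_v\cdot z_v&\le 2B/\varepsilon, &&&(2)\\
\textstyle\sum_u g^t(v,u)&\le x_v &&\forall t,v, &(3)\\
\textstyle\sum_{u\in S}g^t(v,u)&\le z_v(\partial S) &&\forall t,v,\ \forall S\subseteq V\setminus\{v\}. &(4)
\end{aligned}$$
Constraints (4) can be separated by a maximum flow computation, so the program is solvable in polynomial time. By (3), $y_t\le1$.

**Lemma 3.** *The optimum of the program is at least* OPT.

*Proof.* Let $T^*$ be an optimal tree, rooted at $r$, and let $x$ and $y$ indicate its vertices. Let $\mathrm{ht}(u)$ be the largest cost of a downward path starting at $u$, including $u$. Call the edge from a parent $a$ to a child $b$ *shallow* if $\mathrm{ht}(b)<\varepsilon c(a)$. No edge at $r$ is shallow.

Assign each edge $e$ to the upper end of the last shallow edge on the path from $r$ down to and including $e$, or to $r$ if there is none. Let $z_v$ indicate the edges assigned to $v$. For $t\in T^*\setminus\{r\}$, the upper ends of the shallow edges above $t$, together with $r$ and $t$, form a $t$-chain. Send one unit along it. For each arc $(v,u)$ of this chain, the tree path from $v$ to $u$ is assigned to $v$. Thus (1), (3) and (4) hold.

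For (2), an edge from $a$ to its child $b$ contributes $c(b)$ and, only if it is not shallow, at most a further $c(a)$. The terms $c(b)$ sum to at most $B$. At each nonleaf, mark one edge to a child of largest height. The terms $c(a)$ of marked edges sum to at most $B$. An unmarked edge that is not shallow has $c(a)\le\mathrm{ht}(b)/\varepsilon$. Here $\mathrm{ht}(b)$ is the cost of the maximal marked path starting at $b$, and these paths are disjoint. The total is at most $(2+1/\varepsilon)B\le 2B/\varepsilon$. □

Fix an optimal solution of the program. Call $t\ne r$ a *terminal* if $y_t>\varepsilon/n$. Put $q_j=(1-\varepsilon)^j$. For $j\ge1$, let *band* $V_j$ consist of the terminals with $q_j<y_t\le q_{j-1}$, and let $V_0=\{r\}$. Every nonempty band has $q_j\ge\varepsilon/(2n)$. The vertices outside the bands contribute at most $\varepsilon\,\mathrm{OPT}$ to the objective, so
$$\sum_{j\ge0}q_j\,\pi(V_j)\ge(1-2\varepsilon)\mathrm{OPT}.\tag{5}$$

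### 3.2 Hubs and Leaders

We next arrange that every terminal is served through earlier terminals, with only $H=\lceil\log_2n\rceil+1$ steps of dependence inside a band. The factor $L$ will arise as $\ln H$.

Each terminal will receive a *stage* in $\{1,\dots,H\}$. We write $t'\prec t$ if $t'$ has a smaller band index than $t$, or the same band and a smaller stage.

**Lemma 4.** *In polynomial time one can assign the stages and choose a set of hubs, including $r$. Each hub $v$ gets a leader $\ell(v)$ and a distribution $\mathcal D_v$ on trees containing $v$. The leader of $r$ is $r$, all other leaders are terminals, and:*

1. *$d(v,\ell(v))\le\varepsilon c(v)$ for every hub $v$;*
2. *$\sum_{v:\,\ell(v)\prec t}x_v\Pr_{F\sim\mathcal D_v}[t\in F]\ge y_t$ for every terminal $t$;*
3. *$\sum_v x_v\,\mathbb E_{F\sim\mathcal D_v}w_v(F)=O(B/\varepsilon)$.*

*Proof.* Decompose each $g^t$ into chains of positive weight. Given a set $U\ni r$, the *exit arc* of a chain is its last arc $(v,u)$ with $v\in U$. Let $b_t(U)$ be the sum, over the $t$-chains whose exit arc has head $u\ne t$, of the chain's weight times $c(u)$. By (1) and (3), $b_t(U)\le B$.

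Start with $U=\{r\}$ and process the bands in order. Within a band, do the following for $s=1,\dots,H-1$. While some terminal $t$ of the band has no stage and satisfies $b_t(U)>2^{-s}B$:

- give $t$ stage $s$;
- add to $U$ all heads $u\ne t$ of the current exit arcs of its chains, setting $\ell(u)=t$.

These heads were not in $U$, so each hub gets one leader. The remaining terminals of the band get stage $H$. The hubs are the final set $U$. Property 1 follows from the definition of a chain.

Let $t$ have stage $s$, and let $U_t$ be the set $U$ at the beginning of that stage. All hubs in $U_t$ have leaders preceding $t$. The stopping rule of the previous stage, or the bound $b_t\le B$ if $s=1$, gives $b_t(U_t)\le2^{1-s}B$. If $s=H$, this is at most $B/n$. If $s<H$, it is less than twice the value of $b_t$ when $t$ was chosen, and by (3) that value is at most $\sum_{u:\ell(u)=t}x_uc(u)$. Hence
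$$\sum_t b_t(U_t)\le3B.$$

For each terminal $t$, now take exit arcs with respect to $U_t$. If a $t$-chain has exit arc $(v,u)$ with $u\ne t$, add its weight to $z_v$ along a cheapest $u$–$t$ path. This path has $w_v$-length at most $2(c(u)+d(u,t))\le4c(u)$. So the left side of (2) grows by at most $12B$.

Let $f_{vt}$ be the weight of the $t$-chains whose exit arc leaves $v$. Then $f_{vt}\le x_v$ and $\sum_{v\in U_t}f_{vt}=y_t$. Every set $S$ containing $t$ but not $v$ now has $z_v(\partial S)\ge f_{vt}$. Indeed, (4) accounts for the exit arcs with head in $S$, and the added paths account for the others. Apply Fact 1 to $z_v$, $v$ and $x_v>0$ to obtain $\mathcal D_v$. Properties 2 and 3 follow. □

Let $P_v$ be a cheapest path from a hub $v$ to its leader, so $c(P_v)\le(1+\varepsilon)c(v)$. A *copy* of $v$ is a pair $(v,F)$ with $F$ drawn from $\mathcal D_v$. To draw copies *at rate $\mu$* means to draw a Poisson number of independent copies, with mean $\mu x_v$. Since $c(F\setminus\{v\})\le w_v(F)$, we have
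$$\sum_v x_v\,\mathbb E\,c(P_v\cup F)=O(B/\varepsilon).\tag{6}$$

### 3.3 Connecting a Single Band

Set $\delta=\varepsilon^4$, $k=\varepsilon^{-2}$ and $\xi=\delta\varepsilon^k/2$, and let
$$K=\lceil\varepsilon^{-1}\ln(1/\xi)\rceil=O(\varepsilon^{-4}),\qquad \lambda=\lceil(1-\varepsilon)^{-2}\ln(H/\xi)\rceil=(1+O(\varepsilon))L.$$
A hub is *inner* for band $j$ if its leader is in $V_j$, and *outer* if its leader is in an earlier band. Define
$$C_j=\lambda\sum_{v\text{ inner for }j}x_v\big((1+\varepsilon)c(v)+2\varepsilon^2\,\mathbb E\,w_v(F)\big).$$
Each hub is inner for just one band. By (1) and Lemma 4,
$$\sum_{j\ge1}C_j\le(1+O(\varepsilon))LB.\tag{7}$$

The *experiment for band $j\ge1$* draws copies of the inner hubs at rate $\lambda/q_j$ and of the outer hubs at rate $K/q_j$. It lists the copies in random order, so that they are treated symmetrically. It then forms a multigraph on $V$ and a new vertex $*$ as follows.

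- An inner copy $(v,F)$ contributes the edges of $F$, with lengths $w_v$. It also contributes $k$ parallel edges of length zero for each edge of $P_v$.
- An outer copy $(v,F)$ contributes $k$ parallel edges of length zero from $*$ to each vertex of $F$.

A terminal of $V_j$ is *good* if it is $k$-edge-connected to $*$. Use Fact 2 to connect the good terminals and $*$ by a tree. Deleting $*$ leaves subtrees, each of which was joined to $*$ by an edge of one outer copy. The *load* $X$ of an outer copy $(v,F)$ is the vertex set of the subtrees joined through its edges. The loads are pairwise disjoint, and each $F\cup X$ is connected in $G$.

**Lemma 5.** *The expected sum of $c(X\setminus F)$ over the outer copies is at most $C_j/q_j$. Each $t\in V_j$ lies in a load with probability at least $1-\delta$.*

*Proof.* A vertex of $X\setminus F$ is incident to a tree edge contributed by an inner copy of some hub $v$. Either the vertex lies on $P_v$, or the length of that edge includes its cost. Fact 2 now gives the first claim.

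For the second, delete each inner copy independently with probability $\varepsilon$, for the analysis only. By induction on the stage, call $t\in V_j$ *reached* if it lies in the tree of an outer copy, or in the tree of a surviving inner copy whose leader precedes $t$ and is reached. We claim that a terminal $t$ of stage $s$ satisfies
$$\Pr[t\text{ is not reached}]\le\xi+s\xi/H.\tag{8}$$

If the outer hubs contribute at least $\varepsilon y_t$ to the sum in Lemma 4(2), this probability is at most $e^{-\varepsilon K}\le\xi$. This is always the case when $s=1$.

Otherwise, list the inner hubs whose leaders precede $t$ as $v_1,v_2,\dots$, in order of their leaders' stages. The number of surviving copies of $v_i$ whose tree contains $t$ is Poisson with some mean $\mu_i$, and $\sum_i\mu_i\ge(1-\varepsilon)^2\lambda$. By induction, each of these leaders is unreached with probability at most $p=\xi+(s-1)\xi/H$.

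Let $f_i$ be the probability that none of $v_1,\dots,v_i$ causes $t$ to be reached. The copies of $v_i$ are independent of everything that determines whether $\ell(v_i)$ is reached and whether $v_1,\dots,v_{i-1}$ reach $t$. Hence
$$f_i\le f_{i-1}-(1-e^{-\mu_i})(f_{i-1}-p),\qquad\text{that is,}\qquad f_i-p\le e^{-\mu_i}(f_{i-1}-p).$$
The last $f_i$ is therefore at most $p+e^{-(1-\varepsilon)^2\lambda}\le p+\xi/H$. This proves (8).

If $t$ is not good, a cut of fewer than $k$ edges separates it from $*$. All these edges come from trees of inner copies, because the other edges occur $k$ at a time. With probability at least $\varepsilon^k$ all of these copies are deleted, and then $t$ is not reached. So $\Pr[t\text{ is not good}]\le2\xi/\varepsilon^k=\delta$. □

### 3.4 Combining the Bands

By averaging, there is an integer $m\in(\varepsilon^{-2},2\varepsilon^{-2}]$ such that
$$\sum_{1\le j<m}(1-\varepsilon/2)^{m-j}C_j\le2\varepsilon\sum_{j\ge1}C_j.\tag{9}$$
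Note that $1/n\le q_m\le\varepsilon$. Bands $1,\dots,m-1$ and their terminals are *high*, and the later ones are *low*.

We first build a random solution for the low terminals, in which the high bands serve only as connectors. Its target probabilities are $a_0=1$ and
$$a_j=\min\{q_j,\ (1-\varepsilon/2)^{j-m}q_m\}\qquad(j\ge1).$$
They satisfy $a_j\le(1-\varepsilon/2)a_{j-1}$. Moreover, $a_j=q_j$ for low bands, and $a_j/q_j\le(1-\varepsilon/2)^{m-j}$ for high bands.

An outer hub whose leader is in $V_i$ is *far* for band $j$ if $a_j\le\delta a_i$, and *near* otherwise. A hub is near for only $O(\varepsilon^{-2})$ bands, each of which can afford its own copies of it. The bands for which it is far will share one supply of *stored* copies.

The procedure grows a set $T$ and declares some of its vertices *active*. Initially $T=\{r\}$ and $r$ is active. To *accept* an outer copy $(v,F)$ with load $X$ in round $j$ means to add $P_v\cup F\cup X$ to $T$ and activate $X\cap V_j$.

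Let $p_t$ be the probability that $t$ becomes active. The procedure uses fixed estimates $\hat p_t\in[p_t,(1+\delta)p_t]$, with $\hat p_r=1$. Round $0$ consists of step (iii) alone. Each later round $j$, up to the last nonempty band, has three steps.

- **(i)** Run the experiment for band $j$. Accept each copy of a near hub $v$ whose leader is active, with probability $a_j/\hat p_{\ell(v)}$.
- **(ii)** Select each stored copy of a far hub independently with probability $\delta a_j/q_j$. For each selected copy, run a fresh experiment for band $j$ in which it is an additional outer copy, and accept it with the load it receives.
- **(iii)** For each hub $v$ with an active leader in $V_j$, draw copies at rate $K/(\delta\hat p_{\ell(v)})$. Store them and add their sets $P_v\cup F$ to $T$.

**Lemma 6.** *The set $T$ is connected. Every $t\in V_j$ has $(1-\varepsilon/2)a_j\le p_t\le a_j$, and $\mathbb E\,c(T)\le\sum_{j\ge m}C_j+O(\varepsilon L)B$.*

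*Proof.* Each added set is connected to an active leader, so $T$ is connected. We bound $p_t$ by induction on $j$. A leader in a band $i<j$ has $\hat p\ge(1-\varepsilon/2)a_i\ge a_j$, so the probabilities in step (i) are at most one.

Let $f(v,F,X)$ be a nonnegative function, and let $S_v(f)$ be its expected sum over the copies of an outer hub $v$ in one experiment. A Poisson variable $N$ of mean $\mu$ satisfies $\mathbb E[N\psi(N)]=\mu\,\mathbb E\,\psi(N+1)$ (the Mecke identity). Therefore $S_v(f)$ equals $Kx_v/q_j$ times the expected value of $f$ at one additional copy of $v$.

Put $\theta_v=p_{\ell(v)}/\hat p_{\ell(v)}\in[1-\delta,1]$. Then
$$\mathbb E\sum_{\text{copies of }v\text{ accepted in round }j}f\ =\ \theta_v\,a_j\,S_v(f).\tag{10}$$
For a near hub, this holds because the experiment is independent of the earlier rounds. For a far hub, it holds because the expected number of selected copies is $\theta_va_jKx_v/q_j$, and each is treated as an additional copy.

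*Activation.* Fix $t\in V_j$, and let $A$ be the event that step (i) activates $t$. Given its tree, each stored copy of a far hub activates $t$ in step (ii) with some probability, which is at most $\delta$. Let $W_v$ be the sum of these probabilities over the stored copies of $v$, and let $W=\sum_{v\text{ far}}W_v$. Take $f$ to be the indicator of $t\in X$. Since loads are disjoint, (10) and Lemma 5 give
$$(1-2\delta)a_j\le\Pr[A]+\mathbb EW\le a_j.$$
In particular, $p_t\le a_j$.

Condition on everything before the stored copies of a far hub $v$ are drawn. If its leader is inactive, then $W_v=0$. Otherwise $W_v$ is compound Poisson, with mean $\mathbb EW_v/p_{\ell(v)}$ and jumps at most $\delta$. Since $v$ is far, $p_{\ell(v)}\ge a_j/(2\delta)$. It follows that
$$\mathbb EW_v^2\le\delta\,\mathbb EW_v+\frac{2\delta}{a_j}(\mathbb EW_v)^2,\qquad \mathbb E[W_uW_v]\le\frac{2\delta}{a_j}\,\mathbb EW_u\,\mathbb EW_v$$
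for every far hub $u$ drawn before $v$. Summing gives $\mathbb EW^2\le3\delta a_j$.

Given the stored copies and the outcome of step (i), step (ii) activates $t$ with probability at least $1-e^{-W}\ge W-W^2/2$. By the Cauchy–Schwarz inequality,
$$p_t\ge\Pr[A]+\mathbb EW-\tfrac12\mathbb EW^2-\sqrt{\Pr[A]\,\mathbb EW^2}\ge(1-4\delta-\sqrt{3\delta})\,a_j\ge(1-\varepsilon/2)a_j.$$

*Cost.* By (10) and Lemma 5, the accepted sets $X\setminus F$ have expected cost at most $\sum_j(a_j/q_j)C_j$. By (7) and (9), this is at most $\sum_{j\ge m}C_j+O(\varepsilon L)B$. By (6), the sets $P_v\cup F$ cost $O(\varepsilon^{-2}KB/\varepsilon)$ in expectation in step (i), and $O(KB/(\delta\varepsilon))$ in step (iii). Both amounts are $O(\varepsilon^{-9})B=O(\varepsilon L)B$. In step (ii) these sets are already in $T$. □

The estimates are computed band by band. Activation in band $j$ depends only on the estimates for earlier bands, and $p_t\ge\varepsilon/(4n)$. By a Chernoff bound, polynomially many independent simulations give valid estimates for band $j$ with high probability.

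### 3.5 An Algorithm for Finding the Candidate

It remains to get the cost and profit bounds to hold at the same time. We do this separately for the low and the high terminals. Put
$$\Pi_{\rm lo}=\sum_{j\ge m}q_j\pi(V_j),\qquad \Pi_{\rm hi}=\sum_{1\le j<m}q_j\pi(V_j).$$

**Lemma 7.** *With high probability one can find, in polynomial time, a solution of cost at most $\sum_{j\ge m}C_j+O(\varepsilon L)B$ whose low terminals have profit at least $(1-9\varepsilon)\Pi_{\rm lo}$.*

*Proof.* Count only the profit of low terminals, and assume $\Pi_{\rm lo}>0$. Let $\Gamma\ge\varepsilon LB$ be the cost bound of Lemma 6. Start with $U=\{r\}$.

While $\pi(U)<\Pi_{\rm lo}$, a fresh sample $T$ satisfies
$$\mathbb E\,\pi(T\setminus U)\ge(1-\varepsilon/2)(\Pi_{\rm lo}-\varepsilon\pi(U))\ge(1-2\varepsilon)\Pi_{\rm lo},$$
because low bands have $q_j\le\varepsilon$. Thus the random variable
$$\pi(T\setminus U)-(1-4\varepsilon)\Pi_{\rm lo}\big(\varepsilon+c(T)/\Gamma\big)$$
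has mean at least $\varepsilon\Pi_{\rm lo}$. It never exceeds $(2n/\varepsilon)\Pi_{\rm lo}$, so it is nonnegative with probability at least $\varepsilon^2/(2n)$. Find such a sample by repetition and add it to $U$.

After $O(1/\varepsilon)$ additions we have $\pi(U)\ge\Pi_{\rm lo}$ and $\pi(U)\ge(1-4\varepsilon)\Pi_{\rm lo}\,c(U)/\Gamma$. Since $B\le\varepsilon^2\Gamma$, Lemma 2 with $b=\Gamma$ completes the proof. □

**Lemma 8.** *With high probability one can find, in polynomial time, a solution of cost at most $\sum_{1\le j<m}C_j+O(\varepsilon L)B$ whose high terminals have profit at least $(1-13\varepsilon)\Pi_{\rm hi}$.*

*Proof.* Count only the profit of high terminals. Start with $T_0=\{r\}$ and $r$ active. For $j=1,\dots,m-1$, run the experiment for band $j$ and accept *every* outer copy whose leader is active. This gives solutions $T_0\subseteq T_1\subseteq\dots\subseteq T_{m-1}$.

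Which copy has a given terminal in its load is independent of the earlier rounds. By Lemma 5 and induction, a terminal of $V_j$ therefore stays inactive with probability at most $j\delta\le2\varepsilon^2$. Define
$$\bar c=\sum_{1\le j<m}q_j\,c(T_j\setminus T_{j-1}),\qquad \bar\pi=\sum_{1\le j<m}q_j\,\pi(T_j\cap V_j).$$
The nonnegative variable $\Pi_{\rm hi}-\bar\pi$ has mean at most $2\varepsilon^2\Pi_{\rm hi}$. By Lemma 5 and (6),
$$\mathbb E\bar c\le\Gamma':=\sum_{1\le j<m}C_j+O(mKB/\varepsilon).$$
By Markov's inequality, with probability at least $\varepsilon/2-\varepsilon/4$ we have both $\bar c\le(1+\varepsilon)\Gamma'$ and $\bar\pi\ge(1-8\varepsilon)\Pi_{\rm hi}$. Repeat until this happens.

If $I\in\{0,\dots,m-1\}$ is random with $\Pr[I\ge j]=q_j$, then $T_I$ has expected cost $\bar c$ and expected profit at least $\bar\pi$. Maximize the expected profit over all distributions of $I$ with expected cost at most $\bar c$. A basic optimal solution uses at most two indices $i\le i'$, with weights $1-\theta$ and $\theta$.

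Set the costs and profits of $T_i$ to zero, and apply Lemma 2 to $T_{i'}$ with $b=\theta\,c(T_{i'}\setminus T_i)+\varepsilon^{-2}B$. Together with $T_i$, the result has cost at most $\bar c+\varepsilon^{-2}B$ and profit at least $(1-5\varepsilon)\bar\pi$. Since $mK/\varepsilon=O(\varepsilon^{-7})$, the lemma follows from (7). □

Take the union of these two solutions. By (5) and (7), we obtain the following theorem. Its proof used $n$ only as an upper bound on the number of vertices.

**Theorem 1.** *There is a number $\Lambda$ with $L\le\Lambda\le(1+O(\varepsilon))L$ such that, on any instance with at most $n$ vertices, one can find in randomized polynomial time, with high probability, a solution of cost at most $\Lambda B$ and profit at least $(1-15\varepsilon)\mathrm{OPT}$.*

## 4 Structure of an Optimal Solution

When $\alpha$ is small, merely reaching the profitable vertices may consume almost the whole budget. We therefore measure costs against the budget that is left after reaching them.

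Scale the costs so that they, $B$ and $\alpha B$ are integers. Let $T^*$ be an optimal tree, and put
$$D=\max_{v\in T^*}d(r,v),\qquad \Delta=B-D+\frac1{2\alpha}>0.$$
Since $D+\alpha\Delta\le\alpha B+1/2$, any set of cost at most $D+\alpha\Delta$ has cost at most $\alpha B$.

Delete the vertices with $d(r,v)>D$. This preserves $T^*$ and the remaining distances from $r$. We may assume $\mathrm{OPT}>0$, and we scale the profits so that
$$(1+\varepsilon)\Delta\le \mathrm{OPT}\le(1+3\varepsilon)\Delta.\tag{11}$$
There are at most $n$ candidates for $D$, and $O(\varepsilon^{-1}\log n)$ scalings suffice for each. The algorithm will try them all.

The *excess* of a walk $u_0,\dots,u_h$ is
$$\sum_{i=1}^h\big(d(r,u_{i-1})+c(u_i)-d(r,u_i)\big),$$
a sum of nonnegative terms. The cost of a walk from $r$, counting repeated vertices each time, is $d(r,u_h)$ plus its excess.

Let $\sigma=\varepsilon^2\Delta/4$. A *size* is a number $2\sigma(1-\varepsilon)^i$, with $i\ge0$ an integer, that is at least $\varepsilon\Delta/(4n)$. For a vertex $v$ and a size $s$, a set $X$ *witnesses* $(v,s)$ if $X\cup\{v\}$ is connected, $c(X\setminus\{v\})\le s$, and $\pi(X)\ge(1-\varepsilon)s$.

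**Lemma 9.** *At least one of the following holds.*

1. *Some pair $(v,s)$ with $s\ge\varepsilon^3\Delta/8$ has a witness.*
2. *There are a path $Q$ from $r$ of excess at most $\Delta$, a subset $Q'\subseteq Q$, and sizes $s_v$ with $\sum_{v\in Q'}s_v\ge\varepsilon\Delta/4$, such that the pairs $(v,s_v)$ have pairwise disjoint witnesses $X_v$.*

*Proof.* Let $Q$ be the path in $T^*$ from $r$ to a vertex at distance $D$. As $D\le c(Q)\le B$, its excess is at most $\Delta$, and $c(T^*\setminus Q)\le\Delta$.

Delete the edges of $Q$, root each resulting tree at its vertex of $Q$, and apply Lemma 1. There is one top part for each vertex of $Q$, and there are at most $4/\varepsilon^2$ other parts. Call a part $X$ with anchor $v$ *rich* if $\pi(X)\ge c(X\setminus\{v\})$. The parts that are not rich have total profit at most $\Delta$. By (11), the rich ones have total profit at least $\varepsilon\Delta$.

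Discard the rich parts of profit below $\varepsilon\Delta/(4n)$, losing at most $\varepsilon\Delta/4$. Each remaining rich part $X$ witnesses $(v,s)$, where $v$ is its anchor and $s$ is the smallest size that is at least $\pi(X)$, or $2\sigma$ if there is none.

If the first alternative fails, each of these parts has $\pi(X)\le s<\varepsilon^3\Delta/8$. Those that are not top parts then carry profit at most $\varepsilon\Delta/2$. The top parts carry at least $\varepsilon\Delta/4$, which gives the second alternative. □

The next lemma shows that the neighborhoods of expensive vertices on a walk of small excess overlap little.

**Lemma 10.** *Let $R$ be the vertex set of a walk from $r$ of excess at most $\varepsilon\Delta$, and let $0\le\varphi(v)\le\varepsilon^2c(v)$ for all $v$. One can find in polynomial time a set $S\subseteq R$ of vertices with positive $\varphi$ such that $\varphi(S)\ge(\varphi(R)-\varepsilon^3\Delta)/9$ and the balls $\{u:d(v,u)\le\varphi(v)\}$, $v\in S$, are pairwise disjoint.*

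*Proof.* Associate with each vertex the interval $I_v=[d(r,v)-c(v),\,d(r,v)]$. The intervals of adjacent vertices intersect. So if the walk ends at $u$, its intervals cover $[0,d(r,u)]$, while their total length is at most $d(r,u)+\varepsilon\Delta$. Thus their total length exceeds the length of their union by at most $\varepsilon\Delta$, and the same holds for every subfamily.

Among the intervals with $v\in R$ and $\varphi(v)>0$, keep a minimal subfamily with the same union. The discarded intervals have total length at most $\varepsilon\Delta$, and hence total $\varphi$-value at most $\varepsilon^3\Delta$. Among the kept intervals, none contains another and no three share a point.

Let $J_v$ be $I_v$ extended by $\varphi(v)$ on each side. If $d(v,u)\le\varphi(v)$, then $I_u\subseteq J_v$. It therefore suffices to choose vertices whose intervals $J_v$ are disjoint. Repeatedly choose a remaining kept vertex $v$ with the largest $\varphi(v)$, and remove all $u$ with $J_u\cap J_v\ne\emptyset$.

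Each removed interval $I_u$ meets the extension of $I_v$ by $2\varphi(v)$ on each side. At most eight of them, including $I_v$, contain an endpoint of $I_v$ or of this extension. The others lie inside the two added segments. They have total length at most $8\varphi(v)$, and so total $\varphi$-value at most $\varphi(v)$. Each choice thus removes value at most $9\varphi(v)$. □

## 5 The Algorithm

### 5.1 Road Map

If $\alpha\ge\varepsilon^{-2}$, it is enough to trim the candidate of Theorem 1. For smaller $\alpha$ we apply that theorem locally, to obtain small sets whose cost is at most about $\Lambda$ times their profit. We then look for a walk of small excess that passes through many of them.

We need only about an $\alpha/L$ fraction of the optimal profit. The search for the walk may therefore lose a factor polynomial in $1/\varepsilon$, as long as the ratio of cost to profit is preserved. This is why the leading constant survives.

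### 5.2 Detailed Description

We keep the setting of Section 4. A *bundle* of size $s$ at $v$ is a set $A$ with $\pi(A)\ge(1-17\varepsilon)s$, given together with a connected set $Y\supseteq A\cup\{v\}$ such that
$$c(Y\setminus\{v\})\le\Lambda s\qquad\text{and}\qquad d(v,u)\le s\quad\text{for all }u\in Y.$$

For $Z\subseteq V$, the procedure $\mathrm{TEST}(v,s,Z)$ applies Theorem 1 to the subgraph induced by $\{u:d(v,u)\le s\}$. It uses root $v$ and budget $s$, and sets the cost of $v$ and the profits of $Z$ to zero. If the output $Y$ makes $A=Y\setminus Z$ a bundle, the test *succeeds* and returns it.

If $X$ witnesses $(v,s)$ and $\pi(X\cap Z)\le\varepsilon s$, the local optimum is at least $(1-2\varepsilon)s$, so the test succeeds with high probability. We make polynomially many tests, and assume below that every test with such a witness succeeds.

**Lemma 11.** *Given vertex prizes, one can find in polynomial time a walk from $r$ of excess at most $\varepsilon\Delta$ with the following guarantee. If some walk from $r$ of excess at most $M\Delta$, where $M\ge1$, has prize $\Phi$, then the walk found has prize $\Omega(\varepsilon\Phi/M)$.*

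*Proof.* Cut the comparison walk greedily into maximal subwalks of excess at most $\varepsilon\Delta$, omitting the step between consecutive subwalks. There are at most $1+M/\varepsilon$ of them, so one has prize $\Omega(\varepsilon\Phi/M)$. Prepending a cheapest path from $r$ adds no excess.

Give each edge $ab$ the length $(c(a)+c(b))/2$. An $r$–$u$ walk has excess at most $\varepsilon\Delta$ exactly when its length is at most $d(r,u)+\varepsilon\Delta-c(u)/2$. Apply Fact 3 for every endpoint $u$ and keep the best walk. □

A *configuration* is a walk from $r$ of excess at most $\varepsilon\Delta$, together with pairwise disjoint bundles at vertices of the walk. Its *value* is the total profit of the bundles.

**Lemma 12.** *With high probability one can find, in polynomial time, a configuration of value $\Omega(\varepsilon^3\Delta)$.*

*Proof.* Call a pair $(v,s)$ *heavy* if $c(v)>\varepsilon^{-2}s$, and *light* otherwise. We return the best configuration produced by three constructions.

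*A single bundle.* Run $\mathrm{TEST}(v,s,\emptyset)$ for all pairs. Each bundle found, with a cheapest path from $r$ to its vertex, is a configuration. This suffices in the first case of Lemma 9. Assume from now on that the second case holds. Then either the heavy or the light pairs $(v,s_v)$, $v\in Q'$, have total size at least $\varepsilon\Delta/8$.

*Heavy pairs.* Let $\varphi(v)$ be the largest $s$ for which $(v,s)$ is heavy and the above test succeeded, or $0$ if there is none. Apply Lemma 11 with prizes $\varphi$, and then Lemma 10. The bundles of size $\varphi(v)$ at the selected vertices are disjoint.

If the heavy pairs of $Q'$ have total size at least $\varepsilon\Delta/8$, comparison with $Q$ shows that the walk has prize $\Omega(\varepsilon^2\Delta)$. The selected vertices then also have prize $\Omega(\varepsilon^2\Delta)$, so the configuration has value $\Omega(\varepsilon^2\Delta)$.

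*Light pairs.* Start with $Z=\emptyset$ and go through all light pairs in order of nonincreasing size. For each, run $\mathrm{TEST}(v,s,Z)$. If it succeeds, keep the bundle and add it to $Z$. The kept bundles are disjoint. Give each vertex a prize equal to the total profit of the bundles kept at it, and apply Lemma 11.

Suppose the light pairs of $Q'$ have total size at least $\varepsilon\Delta/8$, and consider one of them, $(v,s_v)$. If its test succeeded, call the new bundle *relevant*; it has profit at least $s_v/2$. Otherwise, earlier bundles already contained more than $\varepsilon s_v$ of the profit of $X_v$, and we call the earlier bundles that meet $X_v$ relevant. Since the sets $X_v$ are disjoint, the relevant bundles have total profit $\Phi\ge\varepsilon^2\Delta/16$.

Let $A$, of size $s'$ at $v'$, be relevant because of $v$. Then $s'\ge s_v$, and either $v'=v$ or $A$ meets $X_v$. Hence there is a round trip from $v$ to $v'$ of cost at most
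$$2(s_v+s')+c(v)+c(v')=O(\varepsilon^{-2}s')=O(\varepsilon^{-2}\pi(A)).$$
Insert one such trip into $Q$ for each relevant bundle. The resulting walk has prize at least $\Phi$ and excess at most $\Delta+O(\varepsilon^{-2}\Phi)=O(\varepsilon^{-2}\Phi)$. Lemma 11 therefore gives value $\Omega(\varepsilon^3\Delta)$. □

**Algorithm 1** (input $G,c,\pi,r,B,\alpha$)

1. If $\alpha\ge\varepsilon^{-2}$, compute the candidate of Theorem 1, apply Lemma 2 with $b=\alpha B$, and return the result.
2. Otherwise, for each choice of $D$ and of the scaling of profits:
   - (a) compute a configuration as in Lemma 12;
   - (b) let $U$ be the union of its walk and the sets $Y$ of its bundles;
   - (c) set the costs on the walk to zero and apply Lemma 2 to $U$ with $b=(\alpha-\varepsilon)\Delta$;
   - (d) record the union of the result and the walk.
3. Among $\{r\}$ and the recorded sets, return the one of largest original profit.

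**Theorem 2.** *For every rational $\alpha\ge1$, Algorithm 1 runs in randomized polynomial time and, with high probability, returns an $(\alpha,\beta)$-approximate solution to BP with*
$$\beta=\Big(1+O\big((\ln\ln n)^{-1/10}\big)\Big)\max\Big\{1,\frac{\ln\ln n}{\alpha}\Big\}.$$

*Proof.* If $\alpha\ge\varepsilon^{-2}$, all distances from $r$ are at most $B\le\varepsilon^2b$. Lemma 2 and Theorem 1 give cost at most $\alpha B$ and profit at least $(1-20\varepsilon)\min\{1,\alpha/\Lambda\}\mathrm{OPT}$.

Now let $\alpha<\varepsilon^{-2}$. Once the walk is free, each vertex of $U$ is within distance $2\sigma=\varepsilon^2\Delta/2\le\varepsilon^2b$ of $r$, so Lemma 2 applies. The walk originally costs at most $D+\varepsilon\Delta$. Every recorded set thus costs at most $D+\alpha\Delta$, and hence at most $\alpha B$.

Consider the correct choices in step 2, and let $\Phi=\Omega(\varepsilon^3\Delta)$ be the value of the configuration. We have $\pi(U)\ge\Phi$ and, with the walk free, $c(U)\le\Lambda\Phi/(1-17\varepsilon)$. So the recorded profit is at least
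$$(1-5\varepsilon)\min\{\Phi,\ (1-17\varepsilon)b/\Lambda\}.$$
Since $b/\Lambda\le\varepsilon^{8}\Delta\le\Phi$, the second term is the smaller one. The profit is therefore at least $(1-O(\varepsilon))\alpha\Delta/L$. By (11), this is at least $(1-O(\varepsilon))(\alpha/L)\,\mathrm{OPT}$. □

## 6 A Matching Lower Bound

We sharpen the bound of Kortsarz and Nutov [8]. In the spirit of their reduction, we stack instances of set cover.

**Fact 4 ([18]).** *For every fixed $\zeta>0$, it is NP-hard to approximate set cover within $(1-\zeta)\ln N$ on instances with $N$ elements and $N^{O(1)}$ sets.*

**Theorem 3.** *Fix $\eta\in(0,1)$, and let $\alpha(n),\beta(n)\ge1$ satisfy $\alpha\beta\le(1-\eta)\ln\ln n$ for all large $n$. If a randomized polynomial-time algorithm finds $(\alpha,\beta)$-approximate solutions to rooted or unrooted BP with probability at least $2/3$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

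*Proof.* Take a set cover instance as in Fact 4, with $N$ large. We may assume that its optimum $\kappa$ is known, by trying all values. Put
$$\zeta=\eta/10,\qquad h=\lceil(\ln N)^{1/\zeta}\rceil,\qquad a=(1-2\zeta)\ln h.$$
Given any nonempty collection of elements, we show how to find at most $a\kappa$ sets that leave at most an $h^{\zeta-1}$ fraction of them uncovered. Duplicating these elements equally, we may assume that their number $M$ lies in $[N,2N)$.

*Construction.* Take the nodes of a complete $M$-ary tree of depth $h$, without its edges, and give them cost zero. For each internal node $u$, identify its children with the elements. If $u$ has depth $i$, add for each set a *set vertex* of $u$, of cost $1/(\kappa M^i)$, adjacent to $u$ and to the children in that set. Leaves have profit $M^{-h}$, and all other profits are zero. The root is that of the tree, and $B=h$.

Using an optimal cover at every internal node shows that $\mathrm{OPT}=1$. The graph has $n=M^{h+O(1)}$ vertices. This is quasi-polynomial in $N$, and $\ln\ln n\le(1+2\zeta)\ln h$.

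*Analysis.* Let $T$ be $(\alpha,\beta)$-approximate. In the unrooted case, $T$ contains the root or one of its set vertices, since otherwise $\pi(T)\le1/M<1/\beta$. So we may assume that $T$ contains the root.

For an internal node $u\in T$, let $\kappa_u$ be the number of its set vertices in $T$. Call $u$ *thrifty* if $\kappa_u\le a\kappa$. A child of a node $u$ can be in $T$ only if $u\in T$ and one of these $\kappa_u$ sets covers it.

Suppose that at every thrifty node more than an $h^{\zeta-1}$ fraction of the children is uncovered. Follow a uniformly random root-to-leaf path of the tree. Its nodes in $T$ form a prefix. At each thrifty node the prefix ends with probability more than $h^{\zeta-1}$, so it contains at most $h^{1-\zeta}$ thrifty nodes in expectation. It contains at least $h\pi(T)\ge h/\beta$ internal nodes in expectation. Finally, $c(T)$ is the expected sum of $\kappa_u/\kappa$ over the internal nodes of the prefix. Hence
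$$\alpha h\ge c(T)\ge a\,(h/\beta-h^{1-\zeta}).$$
Since $\beta=O(\ln h)$, this gives $\alpha\beta\ge(1-o(1))a\ge(1-4\zeta-o(1))\ln\ln n$, a contradiction. Some thrifty node therefore supplies the required sets. We can recognize such a node, so repetition makes the failure probability negligible.

Apply this procedure repeatedly to the uncovered elements. After at most $1+\ln N/((1-\zeta)\ln h)$ applications none remain. The number of sets used is at most
$$\kappa\Big(a+\frac{1-2\zeta}{1-\zeta}\ln N\Big)\le(1-\zeta/2)\,\kappa\ln N.$$
The running time is quasi-polynomial in $N$, so Fact 4 completes the proof. □
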